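\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\P{{\mathrm P}}
\def\E{{\mathrm E}}
\def\bR{\mathbb R}
\def\bG{\mathbb G}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\ind{\mathbb I}
\def\dc{d_{\mathrm c}}
\def\Cov{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title{Sharp rates and second-order accuracy of the bootstrap for general double/debiased machine learning estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double/debiased machine learning (DML) yields asymptotically normal estimators from black-box nuisance learners, and Lin and Han (2026) showed that the exchangeably weighted bootstrap is consistent for them. This paper determines how accurate that bootstrap is. Under the same conditions on the model, we sharpen the bootstrap linear representation, bound the distance between the bootstrap and sampling laws over all convex sets, and allow the nuisance to be refitted. For Efron's and the Bayesian bootstrap, the resulting rate is the exact worst-case order, with no logarithmic gap. We then show that a studentized bootstrap can be second-order accurate with arbitrary learners. A nuisance error $r$ contributes $r^g$ to its coverage error, where $g$ is the length of the shortest cycle in the graph recording which folds train which, provided that one fold is never used for training. The exponent is sharp, and without such a fold the contribution can be of order $r$. For unbiased scores, every polynomial nuisance rate is therefore compatible with second-order accuracy.
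\end{abstract}

\section{Introduction}

Double/debiased machine learning (DML) \citep{dml} estimates a finite-dimensional parameter at the root-$n$ rate while leaving the nuisance functions to essentially arbitrary learners. An orthogonal score removes the first-order bias of the learners, and cross-fitting makes restrictions on their complexity unnecessary.

\citet{linhan} recently proved that the conditions behind this theory also justify the exchangeably weighted bootstrap of \citet{pw}, with the nuisance estimates held fixed. Their theorem gives a linear representation of the bootstrapped estimator, and it shows that the distance between the bootstrap and sampling laws tends to zero.

Two questions remain. First, how large is the error? No rate is given for the distance between the two laws. The remainder bound in the representation is, for Efron's bootstrap, never better than $n^{-1/6}$, however many moments the score has. Second, can the bootstrap do better than the normal approximation? Second-order accuracy is the classical reason to prefer it \citep{singh,hall92}. Under cross-fitting, however, each fold enters the scores of other folds through a black box, and the usual Edgeworth theory does not apply.

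This paper answers both questions. For the first, suppose that the score has $q>2$ moments. For Efron's bootstrap, Theorem~\ref{thm:main} replaces the term of order $n^{-(q-2)/(6q-4)}$, up to logarithms, in the remainder of \citet{linhan} by $n^{-(q-2)/(2q)}$. It shows that the new rate also governs the distance between the two laws. It covers a larger class of weights, as well as refitted nuisance estimators. Theorem~\ref{thm:lower} gives matching lower bounds. For the second question, Theorem~\ref{thm:second} and Proposition~\ref{prop:graph} show that the answer depends on how the folds are used for training, and they identify the sharp exponent of the nuisance error whenever one fold is kept out of training.

The closest earlier work is \citet{linhan}, whose linearization, itself adapted from \citet{dml}, is the starting point of our proof. \citet{chenghuang} and \citet{tang} prove bootstrap consistency under empirical-process conditions on the nuisance class. Finite-sample normal approximations are given by \citet{cns} for debiased estimators and by \citet{qiu} for Wald intervals in randomized trials. \citet{velez} obtains second-order approximations for DML under structural conditions on the first-step estimators. Our bounds concern the bootstrap and ask nothing of the learners beyond their rates. Our handling of remainders is in the spirit of the concentration-inequality method of \citet{chenshao} and \citet{shaozhang}. Standardizing blocks separately, so that sequentially trained scores become pivotal, goes back at least to \citet{luedtke}. Bootstrapping a studentized estimating function is due to \citet{hu}.

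Section~\ref{sec:setup} describes the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:proof} proves them.

\paragraph*{Notation.}
Write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\P,q}$ the $L^q(\P)$ norm. The standard normal distribution function and density are $\Phi$ and $\phi$. For two laws on $\bR^d$, $\dc$ is the supremum of their absolute difference over Borel convex sets. The letters $C$ and $\kappa$ stand for large and small positive constants that may change from line to line. These, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed constants in the assumptions. Bounds are asserted for all large $n$, uniformly over the data law.

\section{Setup}\label{sec:setup}

\subsection{The cross-fitted estimator}

Let $X_1,\ldots,X_n$ be independent with law $\P$. The target $\theta_0\in\Theta\subseteq\bR^d$ and the nuisance $\eta_0$, which lies in a convex subset $T$ of a normed space, satisfy $\P[\psi(\cdot;\theta_0,\eta_0)]=0$ for a known $\bR^d$-valued score $\psi$. We abbreviate $\psi_\eta=\psi(\cdot;\theta_0,\eta)$ and $\psi_0=\psi_{\eta_0}$.

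Fix $K\ge2$ and split $[n]$ into nonrandom folds $I_1,\ldots,I_K$ of size $m=n/K$. The estimator $\hat\eta_k$ is a function of $(X_i)_{i\notin I_k}$. For $w\in[0,\infty)^n$ put
\[
\Psi_k(\theta;w,\eta)=\frac1m\sum_{i\in I_k}w_i\psi(X_i;\theta,\eta).
\]
Call $\theta\in\Theta$ a \emph{solution for $(k,w,\eta)$} if
\[
\|\Psi_k(\theta;w,\eta)\|\le\inf_{\theta'\in\Theta}\|\Psi_k(\theta';w,\eta)\|+\epsilon_n .
\]
With $\mathbf 1=(1,\ldots,1)$, let $\check\theta_k$ be any solution for $(k,\mathbf 1,\hat\eta_k)$. The DML estimator is $\check\theta=K^{-1}\sum_k\check\theta_k$.

A learner need not use all the other folds. The \emph{training graph} is the fixed directed graph on $[K]$ with an arrow $j\to k$ when fold $j$ may be used to compute $\hat\eta_k$. Its \emph{girth} $g\in\{2,\ldots,K,\infty\}$ is the length of its shortest directed cycle. A fold with no outgoing arrow is \emph{reserved}. A reserved fold is never used for training, but it contributes to $\check\theta$ like any other. The graph plays no role in Theorems~\ref{thm:main} and~\ref{thm:lower}.

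\begin{example}\label{ex:graph}
Ordinary cross-fitting has girth $2$ and no reserved fold. For a design with girth $g$ and a reserved fold, take $K=g+1$, train along the cycle $1\to2\to\cdots\to g\to1$, and compute $\hat\eta_K$ from the first $g$ folds. Every learner still receives a fixed fraction of the sample.
\end{example}

\subsection{Bootstrap procedures}

\begin{assumption}\label{asp:w}
The weights $W=(W_1,\ldots,W_n)$ are independent of the data, exchangeable and nonnegative, and they sum to $n$. Moreover, $\max_iW_i=o_\P(\sqrt n)$, and $\hat c^2:=n^{-1}\sum_i(W_i-1)^2$ converges in probability to a constant $c^2>0$.
\end{assumption}

\citet{linhan} impose two tail conditions on $W_1$ in place of our condition on the maximum. Those conditions imply $a_n:=n^{-1/2}\E[\max_iW_i]\to0$, so all their schemes satisfy Assumption~\ref{asp:w}.

Let $\hat\eta_k^*$ be any function of $(X_i,W_i)_{i\notin I_k}$, and let $\check\theta_k^*$ be any solution for $(k,W,\hat\eta_k^*)$. The bootstrapped estimator is $\check\theta^*=K^{-1}\sum_k\check\theta_k^*$. The \emph{frozen} choice $\hat\eta_k^*=\hat\eta_k$ is the procedure of \citet{linhan}. One may instead refit the learner on the reweighted training folds. In either case each observation stays in its original fold.

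For second-order accuracy we take $d=1$, Efron's multinomial weights and frozen nuisance estimates. Let $\hat\mu_k(\theta)$ and $\hat\sigma_k(\theta)$ be the mean and standard deviation of $\psi(\cdot;\theta,\hat\eta_k)$ under the empirical law of fold $k$. Let $\hat\mu_k^*(\theta)$ and $\hat\sigma_k^*(\theta)$ be the same quantities when $X_i$ has mass $W_i/N_k$, where $N_k=\sum_{i\in I_k}W_i$. Setting undefined ratios to zero, define
\[
H_n(\theta)=\frac1{\sqrt K}\sum_{k=1}^K\frac{\sqrt m\,\hat\mu_k(\theta)}{\hat\sigma_k(\theta)},\qquad
H_n^*(\theta)=\frac1{\sqrt K}\sum_{k=1}^K\frac{\sqrt{N_k}\{\hat\mu_k^*(\theta)-\hat\mu_k(\theta)\}}{\hat\sigma_k^*(\theta)} .
\]
With $F_\theta^*(x)=\P_{W|X}(H_n^*(\theta)\le x)$, the confidence set of nominal level $1-\alpha_1-\alpha_2$ is
\begin{equation}\label{eq:set}
\big\{\theta\in\Theta:\ \alpha_1<F_\theta^*(H_n(\theta))\le1-\alpha_2\big\}.
\end{equation}
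When $\psi(x;\theta,\eta)=\varphi(x;\eta)-\theta$, the function $F^*_\theta$ does not depend on $\theta$, and \eqref{eq:set} is a bootstrap-$t$ interval built from the fold-wise DML estimators. We write $H_n$ and $F^*$ for the values at $\theta_0$.

\section{Theory}\label{sec:theory}

We use the conditions of \citet{dml} in the form adopted by \citet{linhan}. Fix $c_0,c_1,v>0$, $a>1$ and $q>2$. Let $\delta_n,\tau_n,\Delta_n\to0$ satisfy
\[
\delta_n\ge n^{1/q-1/2}\log n,\qquad n^{-1/2}\log n\le\tau_n\le\delta_n,\qquad \epsilon_n=o(\delta_nn^{-1/2}).
\]
The next two assumptions are required for every $\P$ in a class $\mathcal P_n$, with a set $\cT_n\subseteq T$ that contains $\eta_0$. As our measurability convention, estimators are measurable and suprema of processes can be computed along countable index sets.

\begin{assumption}\label{asp:1}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
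\item $\Theta$ is bounded and contains the ball of radius $c_1n^{-1/2}\log n$ around $\theta_0$.
\item The map $(\theta,\eta)\mapsto\P[\psi(\cdot;\theta,\eta)]$ has two continuous G\^ateaux derivatives on $\Theta\times T$. Its Jacobian $J_0$ in $\theta$ at $(\theta_0,\eta_0)$ has singular values in $[c_0,c_1]$.
\item $2\|\P[\psi(\cdot;\theta,\eta_0)]\|\ge\|J_0(\theta-\theta_0)\|\wedge c_0$ for all $\theta\in\Theta$.
\item $\lambda_n:=\sup_{\eta\in\cT_n}\|\partial_\eta\P[\psi(\cdot;\theta_0,\eta_0)][\eta-\eta_0]\|\le\delta_nn^{-1/2}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:2}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each of the estimators $\hat\eta_k,\hat\eta_k^*$ lies in $\cT_n$ with probability at least $1-\Delta_n$.
\item For $\eta\in\cT_n$, the class $\mathcal F_\eta=\{\psi_j(\cdot;\theta,\eta):j\in[d],\theta\in\Theta\}$ of coordinates of the score has an envelope $F_\eta$ with $\|F_\eta\|_{\P,q}\le c_1$, and
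\begin{equation}\label{eq:entropy}
\sup_Q\log N\big(\epsilon\|F_\eta\|_{Q,2},\mathcal F_\eta,\|\cdot\|_{Q,2}\big)\le v\log(a/\epsilon),\qquad0<\epsilon\le1 .
\end{equation}
\item $\|\P[\psi(\cdot;\theta,\eta)-\psi(\cdot;\theta,\eta_0)]\|\le\delta_n\tau_n$ on $\Theta\times\cT_n$. With suprema over $\eta\in\cT_n$, $\|\theta-\theta_0\|\le\tau_n$ and $s\in(0,1)$, the quantities
\begin{align*}
r_n'&:=\sup\big(\P\|\psi(\cdot;\theta,\eta)-\psi_0\|^2\big)^{1/2},\\
\lambda_n'&:=\sup\big\|\partial_s^2\P[\psi(\cdot;\theta_0+s(\theta-\theta_0),\eta_0+s(\eta-\eta_0))]\big\|
\end{align*}
tend to zero, with $r_n'\log^{1/2}(1/r_n')\le\delta_n$ and $\lambda_n'\le\delta_nn^{-1/2}$.
\item The eigenvalues of $\P[\psi_0\psi_0^\top]$ are at least $c_0$.
\end{enumerate}
\end{assumption}

For the frozen bootstrap, the condition on $\hat\eta_k^*$ adds nothing. Put
\[
\bar\psi_0=-J_0^{-1}\psi_0,\qquad\Sigma^2=\P[\bar\psi_0\bar\psi_0^\top],\qquad b_n=\sqrt n(\lambda_n+\lambda_n'+\epsilon_n).
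\]
The two errors of interest are
\begin{align*}
R_n^*&=\sqrt n(\check\theta^*-\check\theta)-\frac1{\sqrt n}\sum_{i=1}^n(W_i-1)\bar\psi_0(X_i),\\
\mathcal K_n&=\E\sup_{t\in\bR^d}\Big|\P_{W|X}\big(\sqrt nc^{-1}(\check\theta^*-\check\theta)\le t\big)-\P\big(\sqrt n(\check\theta-\theta_0)\le t\big)\Big|.
\end{align*}
In this notation the known result reads as follows. It is not used in our proofs.

\begin{theorem}[\citealp{linhan}, Theorem 3.2]\label{thm:old}
For the frozen bootstrap, under Assumptions~\ref{asp:1} and \ref{asp:2} and the weight conditions of \citet{pw}, one has $\mathcal K_n\to0$ and
\[
R_n^*=O_\P\Big(r_n'\log^{1/2}(1/r_n')+b_n+n^{1/q-1/2}\log n+a_n^{(q-2)/(3q-2)}\log(1/a_n)\Big).
\]
\end{theorem}

We measure the weights by a weak $\ell^q$ norm. Let $w_{(1)}\ge\cdots\ge w_{(n)}$ be the ordered entries of $w$, let $\cW=\{|\hat c-c|\le c/2\}$, and define
\[
\omega(w)=\max_{j\in[n]}\frac{j^{1/q}w_{(j)}}{\sqrt n},\qquad
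\omega_n=\E[\omega(W)\ind_{\cW}],\qquad
\zeta_n=\E[|\hat c-c|\wedge1].
\]

\begin{theorem}[Rate of the bootstrap approximation]\label{thm:main}
Suppose Assumptions~\ref{asp:w}, \ref{asp:1} and \ref{asp:2} hold, and let
\[
\varrho_n=r_n'\log^{1/2}(1/r_n')+b_n+\omega_n .
\]
Then $\varrho_n+\zeta_n\to0$, and $R_n^*=O_\P(\varrho_n)$ uniformly over $\mathcal P_n$. Let $\mathcal L_n$ be the law of $\sqrt n(\check\theta-\theta_0)$, and $\mathcal L_n^*$ the law of $\sqrt nc^{-1}(\check\theta^*-\check\theta)$ given the data. Then
\begin{equation}\label{eq:main}
\mathcal K_n\le\E\,\dc\big(\mathcal L_n^*,N(0,\Sigma^2)\big)+\dc\big(\mathcal L_n,N(0,\Sigma^2)\big)\lesssim\varrho_n+\zeta_n+\Delta_n .
\end{equation}
\end{theorem}

The lower bound involves the median version $\underline\omega_n=n^{-1/2}\max_jj^{1/q}\operatorname{med}(W_{(j)})$.

\begin{theorem}[Sharpness]\label{thm:lower}
Fix $K\ge2$, $q>2$ and weights satisfying Assumption~\ref{asp:w}. Let $r\to0$ and $b\to0$ be sequences with $r\ge n^{-1/2}\log n$ and $b\ge1/n$. There is a model with $d=1$, $r_n'\asymp r$ and $b_n\asymp b$ in which each of the following holds for some choice of estimators satisfying Assumptions~\ref{asp:1} and \ref{asp:2} with $\Delta_n=0$.
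\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For the frozen bootstrap, $R_n^*\ge\kappa\{r\log^{1/2}(1/r)+\underline\omega_n\}$ with probability at least $\kappa$. If refitting is allowed, $b$ can be added inside the braces.
\item For the frozen bootstrap, $\mathcal K_n\gtrsim r\log^{1/2}(1/r)+b+\underline\omega_n$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Rates for different weights]\label{prop:w}
Under Assumption~\ref{asp:w}, $\omega_n+\zeta_n\to0$ and
\[
n^{1/q-1/2}\lesssim\underline\omega_n\lesssim\omega_n\lesssim a_n^{(q-2)/q}.
\]
If $W$ is a random permutation of a deterministic vector, then $\underline\omega_n=\omega_n$. For Efron's bootstrap, and for $W_i=Y_i/\bar Y$ with i.i.d.\ positive nondegenerate $Y_i$ such that $\E Y_1^{q\vee4}<\infty$, one has $\underline\omega_n\asymp\omega_n\asymp n^{1/q-1/2}$ and $\zeta_n\lesssim n^{-1/2}$.
\end{proposition}

Thus $\omega_n$ is of smaller order than the weight term in Theorem~\ref{thm:old} for every scheme covered there. For Efron's and the Bayesian bootstrap, apart from the failure probability $\Delta_n$ of the learners, the worst-case order of both errors is exactly
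\[
r_n'\log^{1/2}(1/r_n')+b_n+n^{1/q-1/2}.
\]
The worst case is taken over everything the assumptions allow. Our example uses a discontinuous score and the freedom to choose among approximate solutions, so smooth scores may do better.

We turn to the set \eqref{eq:set}. Its coverage involves the score only at $\theta_0$, so the relevant rates are
\[
r_n^\circ=\sup_{\eta\in\cT_n}\|\psi_\eta-\psi_0\|_{\P,2}\le r_n',\qquad
b_n^\circ=\sqrt n\sup_{\eta\in\cT_n}|\P[\psi_\eta]|\le b_n .
\]

\begin{theorem}[Second-order accuracy]\label{thm:second}
Suppose Assumptions~\ref{asp:1} and \ref{asp:2} hold with $d=1$ and $q\ge16$, and that $\sup_{|t|\ge1}|\P[e^{it\psi_0}]|\le1-c_2$ for a constant $c_2>0$. Suppose the training graph has a reserved fold and girth $g$. Put
\[
e_n=(r_n^\circ)^g+\frac{r_n^\circ}{\sqrt n}+\frac{\log^{3/2}n}{n}+b_n^\circ+\Delta_n ,
\]
where the first term is zero if $g=\infty$, and let $\gamma$ be the skewness of $\psi_0$. Then
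\begin{equation}\label{eq:edge}
\sup_x\Big|\P(H_n\le x)-\Phi(x)-\frac{\gamma(2x^2+3K-2)}{6\sqrt n}\phi(x)\Big|\lesssim e_n .
\end{equation}
Moreover, $\sup_x|F^*(x)-\P(H_n\le x)|\le Ce_n$ with probability at least $1-Ce_n$, and
\begin{equation}\label{eq:cover}
\sup_{\alpha\in[0,1]}\big|\P\big(F^*(H_n)\le\alpha\big)-\alpha\big|\lesssim e_n .
\end{equation}
\end{theorem}

Cram\'er's condition is imposed only on the true score, and the learners need not be stable or continuous in the data. The next result shows that the reserved fold is needed and that the exponent $g$ is sharp.

\begin{proposition}\label{prop:graph}
Take any training graph of finite girth $g$. Let $g'=g$ if it has a reserved fold, and $g'=1$ otherwise. Let $r\to0$ with $r^{g'\vee2}\ge n^{-1}\log^2n$. Consider the model
\[
X=(Y,Z)\sim N(0,I_2),\qquad\psi(X;\theta,\eta)=Y-\theta+\eta Z,\qquad\Theta=[-1,1],\qquad\cT_n=[-r,r],
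\]
with $\theta_0=\eta_0=0$, so that $r_n^\circ=r$ and $b_n^\circ=0$. There are $\cT_n$-valued learners, compatible with the graph, for which the left side of \eqref{eq:cover} is at least $\kappa r^{g'}$.
\end{proposition}

\begin{remark}
Suppose $g<\infty$, $b_n^\circ+\Delta_n=o(n^{-1/2})$ and $r_n^\circ\ge n^{-1/2}\log n$. By the last two results, the coverage error is $o(n^{-1/2})$ for all admissible models and learners if and only if some fold is reserved and $r_n^\circ=o(n^{-1/(2g)})$. By Example~\ref{ex:graph}, any polynomial rate can be accommodated. In that case \eqref{eq:edge} shows that normal critical values have one-sided error of exact order $n^{-1/2}$ when $\gamma$ stays away from zero.

The bias $b_n^\circ$ is zero for augmented inverse probability weighting with known assignment or sampling probabilities. When the propensity score is also learned nonparametrically, $b_n^\circ$ is typically larger than $n^{-1/2}$, and we make no claim of second-order accuracy.
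\end{remark}

\section{Technical details}\label{sec:proof}

\paragraph*{Additional notation.}
Symbols introduced inside a proof are local to it. Let $p=3-2/q$, so that $2<p<q\wedge3$. Call $w\in[0,\infty)^n$ \emph{regular} if $\sum_iw_i=n$ and $\sum_iw_i^2\le(1+9c^2/4)n$. The vector $\mathbf 1$ is regular, and so is $W$ on $\cW$. For regular $w$, with $u_i=w_i/\sqrt n$ and $\omega=\omega(w)$,
\begin{equation}\label{eq:reg}
\#\{i:u_i>x\}\le(\omega/x)^q\ \ (x>0),\qquad \tfrac12n^{1/q-1/2}\le\omega\lesssim1,\qquad\sum_iu_i^p\lesssim\omega .
\end{equation}
The first bound is immediate from the definition. The second follows from $\sqrt n=\sum_iu_i\le\omega\sum_jj^{-1/q}$ and $\omega^2\le\sum_iu_i^2$. For the third, splitting the sum at $x$ gives $\sum_iu_i^p\lesssim x^{p-2}+\omega^qx^{p-q}$, and both terms equal $\omega$ at $x=\omega^{q/(q-2)}$. Note also that $\P(\cW^c)\lesssim\zeta_n$.

For $B\subseteq I_k$ define
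\[
\bG_B^w[f]=\frac1{\sqrt m}\sum_{i\in B}w_i\{f(X_i)-\P[f]\},\qquad\nu_k(w)=\frac1m\sum_{i\in I_k}w_i .
\]
Split each fold into two \emph{half-folds} of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For a half-fold $B$, let $B'$ be the other half of the same fold.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The convergence $\varrho_n+\zeta_n\to0$ follows from the assumptions and Proposition~\ref{prop:w}. Steps I and II bound the remainder by variables that each ignore one half-fold. Step III treats the linear terms. Step IV uses the ignored half-fold to pass from an expected remainder to a distance between laws, with no loss in the rate.

\medskip
{\bf Step I.} Fix $k$, $w$ and $\eta\in\cT_n$. Write $\nu=\nu_k(w)$, $\bG=\bG_{I_k}^w$, $\Psi(\theta)=\Psi_k(\theta;w,\eta)$, and
\[
U_k(w,\eta)=\sup_{\theta\in\Theta}\|\bG[\psi(\cdot;\theta,\eta)]\|+\|\bG[\psi_0]\|,\qquad
V_B(w,\eta)=\sup_{\|\theta-\theta_0\|\le\tau_n}\|\bG_B^w[\psi(\cdot;\theta,\eta)-\psi_0]\| .
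\]
We claim that, for a small constant $\kappa_0$, the conditions
\begin{equation}\label{eq:good}
\eta\in\cT_n,\qquad|\nu_k(w)-1|\le1/2,\qquad U_k(w,\eta)\le\kappa_0\log n
\end{equation}
imply that every solution $\tilde\theta$ for $(k,w,\eta)$ satisfies
\begin{equation}\label{eq:det}
\|\sqrt m(\tilde\theta-\theta_0)-\bG[\bar\psi_0]\|\lesssim V_{I_k}(w,\eta)+b_n+|\nu-1|\log n .
\end{equation}

We have $\Psi(\theta)=\nu\P[\psi(\cdot;\theta,\eta)]+m^{-1/2}\bG[\psi(\cdot;\theta,\eta)]$. Hence the inequality $\|\Psi(\tilde\theta)\|\le\|\Psi(\theta_0)\|+\epsilon_n$ and Assumption~\ref{asp:2}(iii) give
\[
\|\P[\psi(\cdot;\tilde\theta,\eta_0)]\|\le2\delta_n\tau_n+4\kappa_0\sqrt K\tau_n+2\epsilon_n\le c_0\tau_n/2 .
\]
By Assumption~\ref{asp:1}(iii), $\|\tilde\theta-\theta_0\|\le\tau_n$. For $\theta\in\Theta$ within $\tau_n$ of $\theta_0$, Taylor's formula gives $\|\P[\psi(\cdot;\theta,\eta)]-J_0(\theta-\theta_0)\|\le\lambda_n+\lambda_n'$, and therefore
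\begin{equation}\label{eq:lin}
\|\sqrt m\Psi(\theta)-\nu\sqrt mJ_0(\theta-\theta_0)-\bG[\psi_0]\|\le V_{I_k}(w,\eta)+2b_n .
\end{equation}
For small $\kappa_0$, the point $\bar\theta=\theta_0+(\nu\sqrt m)^{-1}\bG[\bar\psi_0]$ is within $(c_1\wedge1)n^{-1/2}\log n$ of $\theta_0$. It thus lies in $\Theta$, and \eqref{eq:lin} applies to it. This yields
\[
\sqrt m\|\Psi(\tilde\theta)\|\le\sqrt m\|\Psi(\bar\theta)\|+b_n\le V_{I_k}(w,\eta)+3b_n .
\]
Apply \eqref{eq:lin} at $\tilde\theta$, multiply by $(\nu J_0)^{-1}$, and use $\|\bG[\bar\psi_0]\|\lesssim\log n$ to obtain \eqref{eq:det}.

\medskip
{\bf Step II.} Let $w$ be regular and $\eta\in\cT_n$, both nonrandom. The class defining $V_B$ is a union of $d$ translates of subclasses of $\mathcal F_\eta$. It satisfies an entropy bound of the form \eqref{eq:entropy} with envelope $F_\eta+F_{\eta_0}$. Lemma~\ref{lem:max} and \eqref{eq:reg} give
\[
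\E V_B(w,\eta)\lesssim r_n'\log^{1/2}(1/r_n')+\omega(w),\qquad\E U_k(w,\eta)\lesssim1 .
\]
Lemma~\ref{lem:fn} with exponent $p$ then gives
\[
\P\big(U_k(w,\eta)>\kappa_0\log n\big)\lesssim e^{-\kappa\log^2n}+\sum_i(w_i/\sqrt n)^p\lesssim\omega(w).
\]
Given $W$ and $(X_i)_{i\notin I_k}$, both $\hat\eta_k$ and $\hat\eta_k^*$ are fixed, and fold $k$ is i.i.d.\ from $\P$. These bounds therefore apply conditionally to $(\mathbf 1,\hat\eta_k)$ and $(W,\hat\eta_k^*)$. Also, given the ordered weights, $\nu_k(W)$ is the mean of a sample drawn without replacement. It has mean $1$ and variance at most $\hat c^2/m$.

Let $\mathcal E$ be the event that $\cW$ holds and that \eqref{eq:good} holds for both pairs and all $k$. For a half-fold $B\subset I_k$, with the convention $V_B=0$ when $\eta\notin\cT_n$, set
\[
D_B=b_n+V_B(\mathbf 1,\hat\eta_k),\qquad
D_B^*=D_B+\big\{V_B(W,\hat\eta_k^*)+|\nu_k(W)-1|\log n\big\}\ind_\cW .
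\]
Since $n^{-1/2}\log n\lesssim\omega(\mathbf 1)\lesssim\omega_n$, we have shown that
\begin{equation}\label{eq:ED}
\P(\mathcal E^c)\lesssim\omega_n+\zeta_n+\Delta_n,\qquad\E D_B\le\E D_B^*\lesssim\varrho_n .
\end{equation}
Write $\xi_i=\bar\psi_0(X_i)$, $S=n^{-1/2}\sum_i\xi_i$ and $S^*=n^{-1/2}\sum_i(W_i-1)\xi_i$. Sum \eqref{eq:det} over the folds and use $V_{I_k}\le V_B+V_{B'}$. On $\mathcal E$ this gives
\begin{equation}\label{eq:rem}
\|\sqrt n(\check\theta-\theta_0)-S\|\le C\max_BD_B,\qquad\|R_n^*\|\le C\max_BD_B^* ,
\end{equation}
with maxima over the $2K$ half-folds. Markov's inequality proves $R_n^*=O_\P(\varrho_n)$.

\medskip
{\bf Step III.} Let $B$ be a half-fold or all of $[n]$, and let $N=|B|$. Let $\mathcal A_B$ be the $\sigma$-field generated by the data, the weights outside $B$, and the ordered weights inside $B$. Given $\mathcal A_B$, the weights in $B$ are uniformly permuted. With bars denoting averages over $B$, put
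\[
S_B^*=N^{-1/2}\sum_{i\in B}(W_i-\bar W_B)(\xi_i-\bar\xi_B).
\]
Then $S^*-\sqrt{N/n}\,S_B^*$ is $\mathcal A_B$-measurable, and $S^*_{[n]}=S^*$. Let $\beta_B$ be the distance $\dc$ between the law of $S_B^*$ given $\mathcal A_B$ and $N(0,c^2\Sigma^2)$. We show that
\begin{equation}\label{eq:beta}
\E\beta_B\lesssim\omega_n+\zeta_n .
\end{equation}

The conditional covariance of $S_B^*$ is $\Gamma_B=\frac N{N-1}\hat v_B\hat\Sigma_B^2$. Here $\hat\Sigma^2_B$ is the empirical covariance of $(\xi_i)_{i\in B}$, and
\[
\hat v_B=\frac1N\sum_{i\in B}(W_i-1)^2-(\bar W_B-1)^2 .
\]
Condition on all the ordered weights and work on $\cW$. The first term of $\hat v_B$ has mean $\hat c^2$ and variance at most $\hat c^2W_{(1)}^2/N\lesssim\omega(W)^2$. The second has mean at most $\hat c^2/N$. Also $\hat v_B\lesssim1$. The von Bahr--Esseen inequality with exponent $(q/2)\wedge2$ gives
\[
\E\|\hat\Sigma_B^2-\Sigma^2\|\lesssim n^{2/q-1}+n^{-1/2}\lesssim\omega_n .
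\]
Hence $\E[\|\Gamma_B-c^2\Sigma^2\|\ind_\cW]\lesssim\omega_n+\zeta_n$. The eigenvalues of $\Sigma^2$ are bounded away from zero and infinity, so Lemma~\ref{lem:be} gives
\[
\beta_B\lesssim\|\Gamma_B-c^2\Sigma^2\|+\sum_{j=1}^n(W_j/\sqrt n)^p\cdot\frac1N\sum_{i\in B}\|\xi_i\|^p .
\]
Use \eqref{eq:reg} on $\cW$ and $\beta_B\le1$ elsewhere to get \eqref{eq:beta}. By the same lemma, the law of $N^{-1/2}\sum_{i\in B}\xi_i$ is within $Cn^{1-p/2}=Cn^{1/q-1/2}$ of $N(0,\Sigma^2)$ in $\dc$.

\medskip
{\bf Step IV.} For a convex set $A$, let $\partial_xA$ be the set of points within distance $x$ of both $A$ and $A^c$. It is the difference of two nested convex sets. Its measure is at most $Cx$ under any Gaussian law whose covariance has eigenvalues bounded below \citep[Section 3]{br}.

The variable $D_B^*$ is $\mathcal A_{B'}$-measurable. Indeed, permuting the weights in $B'$ changes neither $\hat\eta_k^*$, nor $\nu_k(W)$, nor the weights in $B$. Consequently, for all convex $A$,
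\[
\P\big(S^*\in\partial_{CD_B^*}A\mid\mathcal A_{B'}\big)\lesssim D_B^*+\beta_{B'} .
\]
Suppose that $\mathcal E$ holds and exactly one of $S^*$ and $S^*+R_n^*$ lies in $A$. By \eqref{eq:rem}, $S^*\in\partial_{CD_B^*}A$ for some half-fold $B$. Therefore
\[
\dc\big(\mathcal L_n^*,N(0,\Sigma^2)\big)\lesssim\E_{W|X}\Big[\ind_{\mathcal E^c}+\beta_{[n]}+\sum_B(D_B^*+\beta_{B'})\Big].
\]
By \eqref{eq:ED} and \eqref{eq:beta}, the right side has expectation $O(\varrho_n+\zeta_n+\Delta_n)$.

Similarly, $D_B$ is a function of $(X_i)_{i\notin B'}$. Conditioning on these observations gives $\P(S\in\partial_{CD_B}A)\lesssim\E D_B+n^{1/q-1/2}$. The first part of \eqref{eq:rem} then yields the same bound for $\dc(\mathcal L_n,N(0,\Sigma^2))$. Since orthants are convex, \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
On $\cW$ we have $n/2\le\sum_iW_i\ind(W_i\ge1/2)$ and $\sum_iW_i^2\lesssim n$. By the Cauchy--Schwarz inequality,
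\begin{equation}\label{eq:many}
\#\{i:W_i\ge1/2\}\ge\kappa n\quad\text{on }\cW .
\end{equation}
As $\P(\cW)\to1$, this gives $\underline\omega_n\gtrsim n^{1/q-1/2}$. Since $\P(\omega(W)\ge\underline\omega_n)\ge1/2$, we also get $\underline\omega_n\lesssim\omega_n$. On $\cW$,
\[
\omega(W)\le n^{-1/2}\Big(\sum_iW_i^q\Big)^{1/q}\lesssim\big(W_{(1)}/\sqrt n\big)^{1-2/q}\lesssim1 .
\]
Jensen's inequality gives $\omega_n\lesssim a_n^{1-2/q}$, and bounded convergence gives $\omega_n+\zeta_n\to0$. For a permuted deterministic vector, $\omega(W)$ is constant and $\cW$ is certain for large $n$.

For Efron's weights, $\E W_1^q$ is bounded, so the first inequality of the last display gives $\omega_n\lesssim n^{1/q-1/2}$. Moreover, $n\hat c^2/2$ counts the pairs of draws that select the same index, and these events are pairwise independent. Thus $\hat c^2$ has mean $1-1/n$ and variance at most $2/n$, which gives $\zeta_n\lesssim n^{-1/2}$.

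For normalized multipliers, $\bar Y\ge\E Y_1/2$ except with probability $O(1/n)$. On that event $W_i\lesssim Y_i$ and $|\hat c^2-c^2|\lesssim|n^{-1}\sum_iY_i^2-\E Y_1^2|+|\bar Y-\E Y_1|$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Step I.} We construct the model. Let $X=(Y,Z,U)$ have independent components, where $Y$ is a random sign, $Z$ is standard normal, and $U$ is uniform on $[0,1]$. Let $N=\lceil r^{-2}\rceil$, and let $j$ attain the maximum in $\underline\omega_n$. Define functions $f_l$ as follows.
\begin{itemize}[itemsep=0pt]
\item For $1\le l\le N$, $f_l=Z\,\ind(U\in A_l)$, where the $A_l$ split $[0,1]$ into $N$ equal intervals.
\item For $N<l\le N+n^3$, $f_l=j^{1/q}Z\,\ind(U\in A_l)$, where these $A_l$ split $[0,1/j]$ into $n^3$ equal intervals.
\item For $l=0$ and $l>N+n^3$, $f_l=0$.
\end{itemize}
Set $\ell(\theta)=l$ if $\theta\in\mathbb Q+l\sqrt2$ for an integer $l\ge1$, and $\ell(\theta)=0$ otherwise. Take
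\[
\psi(X;\theta,\eta)=Y-\theta-\eta^2+f_{\ell(\theta)}(X),\qquad\Theta=[-3,3],\qquad\cT_n=\{0,\eta_1\},\qquad\eta_1^2=b/\sqrt n,
\]
with $\theta_0=\eta_0=0$, $\epsilon_n=n^{-2}$ and $\tau_n=n^{-1/2}\log n$. If the values $f_l(X)$ are appended to the observation, the score does not depend on $n$.

Here $\P[\psi(\cdot;\theta,\eta)]=-\theta-\eta^2$ and $\psi_0=Y$. Thus $\lambda_n=0$, $\lambda_n'=2b/\sqrt n$ and $r_n'\asymp r$. The $f_l$ form two families, each consisting of one function multiplied by indicators of intervals. So \eqref{eq:entropy} holds with absolute constants for the envelope $5+|Z|\{1+j^{1/q}\ind(U\le1/j)\}$, whose $L^q$ norm is bounded. The assumptions therefore hold for a suitable $\delta_n\to0$.

Let $\bar Y_k^w$ and $\bar f_{k,l}^w$ be $w$-weighted averages over fold $k$, set to zero if $\nu_k(w)=0$. Every level set of $\ell$ is dense. Hence, whenever $0\le\bar f_{k,l}^w\le1$, there is a solution for $(k,w,\eta)$ within $n^{-2}$ of $\bar Y_k^w-\eta^2+\bar f_{k,l}^w$. We always use $l=0$ for $\check\theta_k$. For $\check\theta_k^*$ we use either $l=0$, or the \emph{maximal} choice, which maximizes $\bar f^W_{k,l}$ subject to $\bar f_{k,l}^W\le1$. Up to $O(n^{-3/2})$, the maximal choice increases $\sqrt n\check\theta^*$ by
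\[
R=\frac{\sqrt n}K\sum_{k=1}^K\max\{\bar f_{k,l}^W:\ l\ge0,\ \bar f_{k,l}^W\le1\}\ge0 .
\]

\medskip
{\bf Step II.} We bound $R$ from below. We have $\nu_k(W)=1+O_\P(n^{-1/2})$, and $\max_l|\bar f_{k,l}^W|=O_\P(n^{-1/2})$ by Lemma~\ref{lem:max}. So, with probability tending to one,
\[
R\ge\tfrac12\max_lM_l,\qquad M_l:=n^{-1/2}\sum_{i=1}^nW_if_l(X_i).
\]

Consider first $1\le l\le N$. Since $n/N\gtrsim\log^2n$, \eqref{eq:many} and Chernoff's bound show that, with probability tending to one, every such $A_l$ contains at least $\kappa n/N$ points $U_i$ with $W_i\ge1/2$. Given the weights and the $U_i$, the variables $M_1,\ldots,M_N$ are then independent centered normals with variances at least $\kappa/N$. Their maximum exceeds $\kappa r\log^{1/2}(1/r)$ with probability tending to one.

Consider next $l>N$. With probability at least $(1-e^{-1})\P(Z\ge1)/2$, some index $i$ has $W_i\ge\operatorname{med}(W_{(j)})$, $U_i\le1/j$ and $Z_i\ge1$. With probability at least $1-1/n$, none of these $A_l$ contains two of the $U_i$. When both events occur, some $M_l$ is at least $\underline\omega_n$. With $x_n=r\log^{1/2}(1/r)+\underline\omega_n\to0$, we conclude that
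\begin{equation}\label{eq:R}
\P(R\ge\kappa x_n)\ge\kappa .
\end{equation}

\medskip
{\bf Step III.} For a frozen nuisance estimate and $l=0$,
\[
R_n^*=K^{-1/2}\sum_k\{\nu_k(W)^{-1}-1\}\bG^W_{I_k}[Y]+O_\P(n^{-3/2})=O_\P(n^{-1/2})=o_\P(x_n).
\]
The maximal choice adds $R$. Taking $\hat\eta_k=\eta_1$ and $\hat\eta_k^*=0$ adds a further $b$. By \eqref{eq:R}, this proves (i).

For (ii), compare two frozen procedures. Procedure 0 uses $\hat\eta_k=0$ and $l=0$. Procedure 1 uses $\hat\eta_k=\eta_1$ and the maximal choice. For procedure $s$, write $T_s=\sqrt n\check\theta$ and $T_s^*=\sqrt nc^{-1}(\check\theta^*-\check\theta)$, and let $\mathcal K_{n,s}$ be its error. Then $T_0$ and $T_0^*$ are tight, and
\[
T_1=T_0-b+O(n^{-3/2}),\qquad T_1^*=T_0^*+R/c+O(n^{-3/2}).
\]
Let $h(x)=(-M)\vee(x\wedge M)$. Integration by parts gives $|\E h(T_s^*)-\E h(T_s)|\le2M\mathcal K_{n,s}$. For a large constant $M$, tightness, monotonicity of $h$ and \eqref{eq:R} yield
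\[
2M(\mathcal K_{n,0}+\mathcal K_{n,1})\ge\E[h(T_1^*)-h(T_0^*)]+\E[h(T_0)-h(T_1)]\gtrsim x_n+b .
\]
For each $n$, one of the two procedures therefore satisfies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Replace $\hat\eta_k$ by $\eta_0$ whenever it falls outside $\cT_n$. This respects the training graph and changes nothing outside an event of probability $K\Delta_n$. We may thus assume $\Delta_n=0$. Write
\[
r=r_n^\circ,\qquad\bar r=r+\sqrt{\log n/n},\qquad e'=r/\sqrt n+n^{-1}\log^{3/2}n .
\]
Let $G=G_{m,\gamma}$ be the function in Lemma~\ref{lem:student}. It has bounded total variation and bounded derivatives of every order. Let $G^{*j}$ be the distribution function of the $j$-fold convolution of the signed measure $\mathrm dG$.

We use the following observation repeatedly. Let $Y_1,\ldots,Y_j$, $j\le K$, be adapted to a filtration. Suppose the conditional distribution function of each, given the past, is uniformly within $\delta$ of $G$. Then
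\begin{equation}\label{eq:conv}
\sup_x|\P(Y_1+\cdots+Y_j\le x)-G^{*j}(x)|\lesssim\delta .
\end{equation}
This follows by induction, because $\P(Y_1+\cdots+Y_j\le x)$ is within $\delta$ of $\E G(x-Y_1-\cdots-Y_{j-1})$ and $G$ has bounded variation.

\medskip
{\bf Step I.} Consider one fold $k$ and a nonrandom $\eta\in\cT_n$. Let $t_k(\eta)$ be $\sqrt m$ times the sample mean of $\psi_\eta$ on this fold, divided by its sample standard deviation. By the Cauchy--Schwarz inequality, the standard deviation and skewness of $\psi_\eta$ are within $O(r)$ of those of $\psi_0$. Also,
\[
|\P[e^{it\psi_\eta}]|\le1-c_2+|t|r\qquad(|t|\ge1).
\]
Let $\mathcal H_k$ be the event that the following hold on fold $k$, for both $\psi_\eta$ and $\psi_0$:
\begin{itemize}[itemsep=0pt]
\item the first three sample moments are within $C\sqrt{\log n/n}$ of their expectations;
\item the eighth sample moment is at most $C$;
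\item the empirical characteristic function is within $c_2/4$ of the true one on $[-\sqrt n,\sqrt n]$.
\end{itemize}
Then $\P(\mathcal H_k^c)\lesssim1/n$. For the first item use Lemma~\ref{lem:fn} with exponent $4$, and for the second use Chebyshev's inequality; both apply since $q\ge16$. Given the second item, the characteristic functions are Lipschitz, so the third follows from Hoeffding's inequality on a grid of $O(\sqrt n)$ points.

Lemma~\ref{lem:student}, with $\Lambda=\kappa/(r+n^{-1/2})\to\infty$, thus applies to the standardized law of $\psi_\eta$. On $\mathcal H_k$ it also applies to the standardized empirical law of $\psi_\eta$, whose skewness is $\gamma+O(\bar r)$. On $\mathcal H_k$, centering $\psi_\eta$ changes $t_k(\eta)$ by $O(b_n^\circ)$. Hence
\begin{equation}\label{eq:pivot}
\sup_x|\P(t_k(\eta)\le x)-G(x)|\lesssim e'+b_n^\circ .
\end{equation}

We also need, when $g<\infty$,
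\begin{equation}\label{eq:mom}
\E\big(|t_k(\eta)-t_k(\eta_0)|\wedge1\big)^g\lesssim\bar r^g+b_n^\circ+1/n\lesssim e_n .
\end{equation}
On $\mathcal H_k$, the two sample standard deviations are bounded below and differ by $O(\bar r)$. So
\[
|t_k(\eta)-t_k(\eta_0)|\lesssim b_n^\circ+|\bG^{\mathbf 1}_{I_k}[\psi_\eta-\psi_0]|+|\bG_{I_k}^{\mathbf 1}[\bar r\psi_0]| .
\]
Each of the last two terms is the modulus of a centered sum with variance $O(\bar r^2)$, which proves \eqref{eq:mom} for $g=2$. By Lemma~\ref{lem:fn} with exponent $8$, each exceeds $C\bar r+x$ with probability at most $\exp(-\kappa x^2/\bar r^2)+C\{1\wedge n^{-3}x^{-8}\}$. For $g\ge3$, integrating this against $gx^{g-1}$ over $[0,1]$ gives $O(\bar r^g+n^{-9/8})$, which completes the proof of \eqref{eq:mom}.

\medskip
{\bf Step II.} We treat the bootstrap law. By conditioning on the other folds, the events $\mathcal H_k$ with $\eta=\hat\eta_k$ hold for all $k$ with probability $1-O(1/n)$. Fix such data. By Hoeffding's inequality, $\max_k|N_k-m|\le\sqrt{n\log n}$ except with probability $O(1/n)$. On that event $N_k^{-1/2}=m^{-1/2}+O(n^{-1}\sqrt{\log n})$.

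Given $(N_1,\ldots,N_K)$, the resamples of the folds are independent, and the $k$th consists of $N_k$ independent draws from the empirical law of fold $k$. By Step I, each of the $K$ studentized terms in $H_n^*(\theta_0)$ has a distribution function within $Ce'$ of $G$. By \eqref{eq:conv}, with probability $1-O(1/n)$,
\begin{equation}\label{eq:boot}
\sup_x|F^*(x)-G^{*K}(\sqrt Kx)|\lesssim e' .
\end{equation}
This step makes no use of the training graph.

\medskip
{\bf Step III.} We treat the sampling law. Let fold $K$ be reserved. Put $d_k=t_k(\hat\eta_k)-t_k(\eta_0)$ and, for $A\subseteq[K-1]$,
\[
U_A=\sum_{k<K}t_k(\eta_0)+\sum_{k\in A}d_k .
\]
Fix $x$ and let $f(u)=G(\sqrt Kx-u)$. Both $U_{[K-1]}$ and $\hat\eta_K$ are functions of the first $K-1$ folds. Conditioning on those folds and using \eqref{eq:pivot} gives
\[
\P(H_n\le x)=\E f(U_{[K-1]})+O(e_n).
\]
The reserved fold has thus replaced an indicator by a smooth function. By inclusion--exclusion,
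\[
f(U_{[K-1]})=\sum_{S\subseteq[K-1]}\nabla_S,\qquad\nabla_S:=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(U_A).
\]

Suppose $|A|<g$, so that $A$ contains no directed cycle. Order the first $K-1$ folds by listing those outside $A$ first, and then those in $A$ so that all arrows within $A$ point forward. The variable $U_A$ is the sum of $t_k(\eta_0)$ for $k\notin A$ and $t_k(\hat\eta_k)$ for $k\in A$. In our order, the nuisance value used on each fold is determined by earlier folds. Hence \eqref{eq:pivot} and \eqref{eq:conv} give
\[
\E f(U_A)=G^{*K}(\sqrt Kx)+O(e_n).
\]
The leading term does not depend on $A$. So $\E\nabla_\emptyset=G^{*K}(\sqrt Kx)+O(e_n)$, and $\E\nabla_S=O(e_n)$ whenever $1\le|S|<g$.

Now suppose $|S|\ge g$. The variable $\nabla_S$ is an iterated difference of $f$ with increments $d_k$, $k\in S$. Since $f$ and its derivatives are bounded,
\[
|\nabla_S|\lesssim\prod_{k\in S}(|d_k|\wedge1)\le\sum_{k\in S}(|d_k|\wedge1)^g .
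\]
Applying \eqref{eq:mom} conditionally on the folds other than $k$ gives $\E|\nabla_S|\lesssim e_n$. Altogether,
\begin{equation}\label{eq:samp}
\sup_x|\P(H_n\le x)-G^{*K}(\sqrt Kx)|\lesssim e_n .
\end{equation}

\medskip
{\bf Step IV.} We have $G=\Phi+\gamma(2\phi''+3\phi)/(6\sqrt m)$. With $\phi_K$ the $N(0,K)$ density, it follows that, uniformly in $y$,
\[
G^{*K}(y)=\Phi(y/\sqrt K)+\frac{K\gamma}{6\sqrt m}\{2\phi_K''(y)+3\phi_K(y)\}+O(1/n).
\]
Putting $y=\sqrt Kx$ in this formula turns \eqref{eq:samp} into \eqref{eq:edge}. The bound on $F^*$ follows from \eqref{eq:boot} and \eqref{eq:samp}.

Finally, let $F$ be the distribution function of $H_n$. Its jumps are $O(e_n)$ by \eqref{eq:samp}, so $\P(F(H_n)\le\alpha)=\alpha+O(e_n)$ uniformly in $\alpha\in[0,1]$. Since $|F^*(H_n)-F(H_n)|\le Ce_n$ with probability at least $1-Ce_n$, we obtain \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
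The standardized score is exactly standard normal for every $\eta$. Hence \eqref{eq:boot} holds with $G=\Phi$ and with $e'$ replaced by $n^{-1}\log^{3/2}n=o(r^{g'})$. It therefore suffices to find learners for which
\begin{equation}\label{eq:goal}
\sup_x|\P(H_n\le x)-\Phi(x)|\gtrsim r^{g'} .
\end{equation}
Let $(y_k,z_k)=m^{-1/2}\sum_{i\in I_k}(Y_i,Z_i)$. Our learners depend only on these sums, which are independent of the within-fold residuals. Thus
\[
\sqrt KH_n=\sum_kV_k\chi_k,\qquad V_k=\frac{y_k+\hat\eta_kz_k}{(1+\hat\eta_k^2)^{1/2}}\sim N(0,1).
\]
The $\chi_k$ are independent of all the sums, and $m/\chi_k^2$ is chi-squared with $m-1$ degrees of freedom. In particular, $\E(\chi_k-1)$ and $\E(\chi_k-1)^2$ are $O(1/n)$.

\medskip
{\bf Part I. No reserved fold.} Every fold $j$ has out-degree $o_j\ge1$. Put $u_k=\sum_{j\to k}y_j/o_j$, so that $\sum_ku_k=\sum_ky_k$. Define $\hat\eta_k\in[0,r]$ by
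\[
\exp\{-\hat\eta_k^2/(2r^2)\}=0.9+0.1\cos(u_k/r).
\]
Let $V=\sum_k(y_k+\hat\eta_kz_k)$. Integrating out the $z_k$ gives
\[
\E e^{iV/r}=\E\Big[e^{i\sum_ky_k/r}\prod_k\big(0.9+0.05e^{iu_k/r}+0.05e^{-iu_k/r}\big)\Big]\ge20^{-K}.
\]
The inequality holds because each term of the expanded product is a positive multiple of a centered Gaussian characteristic function, and one term has exponent zero.

We have $\sqrt KH_n-V=O_\P(r^2+n^{-1/2})=o_\P(r)$. Hence $\E\cos(\sqrt KH_n/r)\ge20^{-K}-o(1)$, whereas the same expectation for a standard normal variable tends to zero. By tightness, for a large constant $M$, the expectations of $\cos(\sqrt Kx/r)\ind(|x|\le M)$ under the two laws differ by at least $\kappa$. This function has total variation $O(1/r)$, so \eqref{eq:goal} holds with $g'=1$.

\medskip
{\bf Part II. A reserved fold.} Choose a cycle of length $g$. For $k$ on the cycle, with predecessor $k^-$, set $\hat\eta_k=r\operatorname{sign}(z_{k^-})$. Set $\hat\eta_k=0$ for the other folds. With $s=tr/\sqrt{1+r^2}$, the factor of $e^{it\sum_kV_k}$ that involves the $z_k$ is
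\[
\prod_{k\text{ on the cycle}}\big\{\cos(sz_k)+i\operatorname{sign}(z_{k^-})\sin(sz_k)\big\}.
\]
Expand the product. Any term containing both sines and cosines is odd in some $z_k$ and has mean zero. The two remaining terms give
\[
\E e^{it\sum_kV_k}=e^{-Kt^2/2}\Big\{1+i^ge^{gs^2/2}\big(\E\sin(s|z_1|)\big)^g\Big\}.
\]
Uniformly in $t\in[1,2]$, $\E\sin(s|z_1|)$ is positive and of order $r$.

Let $h$ be the Fourier transform of a smooth probability density supported in $[1,2]$. It has bounded variation and bounded derivatives. By the last display, $\E h(\sum_kV_k)$ differs from the expectation of $h$ under $N(0,K)$ by at least $\kappa r^g$. A second-order Taylor expansion in the $\chi_k-1$ gives $\E h(\sqrt KH_n)=\E h(\sum_kV_k)+O(1/n)$. This proves \eqref{eq:goal} with $g'=g$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Fuk--Nagaev inequality; \citealp{el}, Theorem 4 of the arXiv version]\label{lem:fn}
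Let $Z_1,\ldots,Z_N$ be independent centered elements of a separable Banach space, and let $s>2$. Let $\sigma^2$ be the supremum of $\sum_i\E f(Z_i)^2$ over the dual unit ball. For every $x>0$,
\[
\P\Big(\Big\|\sum_iZ_i\Big\|\ge2\E\Big\|\sum_iZ_i\Big\|+x\Big)\le e^{-x^2/(3\sigma^2)}+C_sx^{-s}\sum_i\E\|Z_i\|^s .
\]
\end{lemma}

The inequality extends to suprema over countable function classes by passing to the limit along finite subclasses.

Part I of the next proof is the standard argument for local maximal inequalities \citep{gk,vw,cck}. Part II applies it on dyadic ranges of the weighted envelope, which avoids a logarithmic factor on $\omega$.

\begin{lemma}[Weighted maximal inequality]\label{lem:max}
Let $\mathcal F$ satisfy \eqref{eq:entropy} with an envelope $F$. Suppose $\|F\|_{\P,q}\le C_0$ and $\sup_{f\in\mathcal F}\|f\|_{\P,2}\le r$. Let $u_1,\ldots,u_N\ge0$ be nonrandom, with $\sum_iu_i^2\le C_0$ and $\#\{i:u_i>x\}\le(\omega/x)^q$ for all $x>0$. Then, for a constant $C$ depending only on $(a,v,q,C_0)$,
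\[
\E\sup_{f\in\mathcal F}\Big|\sum_iu_i\{f(X_i)-\P[f]\}\Big|\le C\{r\log^{1/2}(e+1/r)+\omega\}.
\]
\end{lemma}

\begin{proof}
Let $Y_i=u_iF(X_i)$, and let $\varepsilon_i$ be independent random signs. For an interval $J$ put
\[
E_J=\E\sup_f\Big|\sum_i\varepsilon_iu_if(X_i)\ind(Y_i\in J)\Big| .
\]
By symmetrization, it suffices to bound $E_{[0,\infty)}$.

\medskip
{\bf Part I.} Suppose $J\subseteq[0,x]$, $A^2\ge\sum_i\E[Y_i^2\ind(Y_i\in J)]$ and $\sigma^2\ge C_0r^2$. We show that
\begin{equation}\label{eq:local}
E_J\lesssim\sigma\sqrt\ell+x\ell,\qquad\ell=\log(e+A^2/\sigma^2).
\end{equation}
Let $\hat A^2=\sum_iY_i^2\ind(Y_i\in J)$ and $\hat\sigma^2=\sup_f\sum_iu_i^2f(X_i)^2\ind(Y_i\in J)$. Apply \eqref{eq:entropy} with $Q$ proportional to $\sum_iu_i^2\ind(Y_i\in J)\delta_{X_i}$. Dudley's entropy bound, used conditionally on the data, gives
\[
E_J\lesssim\E\big\{\hat\sigma^2\log(e+\hat A^2/\hat\sigma^2)\big\}^{1/2}.
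\]
Symmetrization and the contraction principle \citep[Theorem 4.12]{lt} give $\E\hat\sigma^2\le\sigma^2+8xE_J$. The map $(s,t)\mapsto s\log(e+t/s)$ is concave and nondecreasing in each argument. Jensen's inequality therefore yields $E_J^2\lesssim(\sigma^2+xE_J)\ell$, which implies \eqref{eq:local}.

\medskip
{\bf Part II.} By enlarging either $r$ or $\omega$, we may assume $\omega=r\sqrt L$, where $L=\log(e+1/r)$. For $x>0$,
\[
\sum_i\P(Y_i>x)=\E\,\#\{i:u_iF(X_1)>x\}\lesssim(\omega/x)^q .
\]
Integrating this bound gives $E_{(\omega,\infty)}\le\sum_i\E[Y_i\ind(Y_i>\omega)]\lesssim\omega$.

Put $x_j=2^{-j}\omega$ and $j_0=\lceil\log_2L\rceil$. On $[0,x_{j_0}]$, use \eqref{eq:local} with $A$ constant and $\sigma=\sqrt{C_0}\,r$. The resulting bound is $O(r\sqrt L+x_{j_0}L)=O(\omega)$. On $(x_{j+1},x_j]$ with $0\le j<j_0$, take $A^2=Cx_j^22^{jq}$ and $\sigma=\sqrt{C_0}\,r+x_j$. Then $\ell\lesssim j+1$, and these intervals contribute at most
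\[
C\sum_{j<j_0}(j+1)(r+x_j)\lesssim rj_0^2+\omega\lesssim r\sqrt L+\omega=2\omega .\qedhere
\]
\end{proof}

\begin{lemma}[Normal approximation over convex sets]\label{lem:be}
Let $2<p\le3$, and let $\Gamma$ be a covariance matrix with eigenvalues in $[1/C_0,C_0]$. Consider either of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $S=\sum_{i\le N}a_{i\pi(i)}$ and $L=N^{-1}\sum_{i,j}\|a_{ij}\|^p$, where $\pi$ is a uniform permutation and the array $a_{ij}\in\bR^d$ has zero row and column sums.
\item $S=\sum_iZ_i$ and $L=\sum_i\E\|Z_i\|^p$, where the $Z_i\in\bR^d$ are independent and centered.
\end{enumerate}
Then the law of $S$ is within $C(L+\|\Cov S-\Gamma\|)$ of $N(0,\Gamma)$ in $\dc$, where $C$ depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
For $p=3$ and $\Cov S=\Gamma=I$, case (a) is Theorem 1 of \citet{bg}, and case (b) is in \citet{bentkus}. We reduce to these by truncation. We may assume that $L+\|\Cov S-\Gamma\|$ is small.

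In case (a), let $e_{ij}=a_{ij}\ind(\|a_{ij}\|>1)$. Let $\Pi$ be the orthogonal projection onto arrays with zero row and column sums. Put $\tilde a=\Pi(a-e)=a-\Pi e$ and $\tilde S=\sum_i\tilde a_{i\pi(i)}$. Outside an event of probability at most $L$, the difference $\tilde S-S$ equals the constant $N^{-1}\sum_{i,j}e_{ij}$, whose norm is at most $L$. Since $\Pi$ has norm at most $4$ on $\ell^3$, we have $N^{-1}\sum_{i,j}\|\tilde a_{ij}\|^3\le64L$.

Recall that $\Cov S=(N-1)^{-1}\sum a_{ij}a_{ij}^\top$, and likewise for $\tilde S$. The identities
\[
\sum a_{ij}(\Pi e)_{ij}^\top=\sum a_{ij}e_{ij}^\top=\sum e_{ij}e_{ij}^\top
\]
give $\|\Cov\tilde S-\Cov S\|\le3(N-1)^{-1}\sum\|e_{ij}\|^2\le6L$. Apply the cited bound to $\tilde S$ after standardizing it. The claim follows because the total variation distance between $N(\mu,\Gamma')$ and $N(0,\Gamma)$ is $O(\|\mu\|+\|\Gamma'-\Gamma\|)$.

In case (b), truncate each $Z_i$ at norm one and recenter. The exceptional probability, the changes in mean and covariance, and the sum of third moments are again $O(L)$.
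\end{proof}

The expansion in the last lemma is classical \citep{hall87}, as is the device of linearizing the denominator. We give a proof because we need a uniform version in which Cram\'er's condition holds only on a bounded range of frequencies.

\begin{lemma}[Expansion for Student's statistic]\label{lem:student}
Let $\xi_1,\ldots,\xi_N$ be i.i.d.\ with mean $0$, variance $1$, third moment $\gamma$ and $\E\xi_1^8\le C_0$. Suppose $|\E e^{it\xi_1}|\le1-1/C_0$ for $C_0\le|t|\le\Lambda$, where $\Lambda\le\sqrt N$. Let $S=N^{-1/2}\sum_i\xi_i$, let $\hat\sigma^2$ be the empirical variance, and put
\[
G_{N,\gamma}(x)=\Phi(x)+\frac{\gamma(2x^2+1)}{6\sqrt N}\phi(x).
\]
There is a constant $C$, depending only on $C_0$, such that if $\Lambda\ge C$, then
\[
\sup_x|\P(S/\hat\sigma\le x)-G_{N,\gamma}(x)|\le C\Big(\frac{\log^{3/2}N}N+\frac1{\Lambda\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
{\bf Part I.} Using only a bounded fourth moment and the frequency condition, we show that
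\begin{equation}\label{eq:sum}
\sup_y\Big|\P(S\le y)-\Phi(y)-\frac{\gamma(1-y^2)}{6\sqrt N}\phi(y)\Big|\lesssim\frac1{\Lambda\sqrt N}.
\end{equation}
Let $f$ be the characteristic function of $\xi_1$. For $|t|\le\kappa\sqrt N$, Taylor expansion of $\log f$ gives
\[
\Big|f(t/\sqrt N)^N-e^{-t^2/2}\Big(1+\frac{\gamma(it)^3}{6\sqrt N}\Big)\Big|\lesssim N^{-1}(t^4+t^6)e^{-t^2/4}.
\]
Repeated use of $1-|f(2t)|^2\le4(1-|f(t)|^2)$ shows that $|f|$ is bounded away from one on $\kappa\le|t|\le\Lambda$. So both terms on the left are exponentially small in $N$ for $\kappa\sqrt N\le|t|\le\Lambda\sqrt N$. Esseen's smoothing inequality \citep[Section XVI.3]{feller}, with cutoff $\Lambda\sqrt N$, proves \eqref{eq:sum}.

\medskip
{\bf Part II.} Let $Q=N^{-1/2}\sum_i(\xi_i^2-1)$ and $\delta=N^{-1}\log^{3/2}N$. By Lemma~\ref{lem:fn} with exponent $4$, there is a constant $C_1\ge1$ such that $|S|\vee|Q|\le C_1\sqrt{\log N}$ with probability $1-O(1/N)$. On this event,
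\[
\hat\sigma=(1+Q/\sqrt N-S^2/N)^{1/2}=1+Q/(2\sqrt N)+O(N^{-1}\log N).
\]
In particular $|S/\hat\sigma|\le2C_1\sqrt{\log N}$, which proves the lemma for $|x|>3C_1\sqrt{\log N}$.

For the remaining $x$, put $h=x/(2\sqrt N)$. Up to $O(1/N)$, the probability $\P(S/\hat\sigma\le x)$ lies between the two values $\P(S-hQ\le x\pm C\delta)$. Now $S-hQ$ is a normalized sum of copies of $\xi_1-h(\xi_1^2-1)$. This variable has mean zero, variance $1-2h\gamma+O(h^2)$, third moment $\gamma+O(|h|)$ and a bounded fourth moment. Its characteristic function is within $2|th|$ of $f(t)$.

After standardization, \eqref{eq:sum} thus applies to it, with a larger $C_0$ and with $\Lambda$ replaced by a constant multiple of $\Lambda\wedge\sqrt{N/\log N}$. The standardized thresholds are $x+\gamma x^2/(2\sqrt N)+O(\delta)$. Hence
\[
\P(S/\hat\sigma\le x)=\Phi\Big(x+\frac{\gamma x^2}{2\sqrt N}\Big)+\frac{\gamma(1-x^2)}{6\sqrt N}\phi(x)+O\Big(\delta+\frac1{\Lambda\sqrt N}\Big).
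\]
The first term equals $\Phi(x)+\gamma x^2\phi(x)/(2\sqrt N)+O(1/N)$, which completes the proof.
\end{proof}

\end{document}
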